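# ON THE TOPOLOGY OF THE SETS OF FEASIBLE SOLUTIONS OF THE NONNEGATIVE MATRIX FACTORIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative factorizations $D=XY^T$ with inner dimension $s=\operatorname{rank}(D)$ determine two sets of feasible solutions (SFS) in $\mathbb R^{s-1}$, one for each factor. For irreducible $D^TD$ and $DD^T$, Neymeyr and Sawall proved that a ray from the origin meets an SFS in at most a line segment. This paper extends their theorem to a topological classification in every rank $s\ge4$. For a generic positive matrix each SFS is homeomorphic to $W\times[0,1]$, where $W$ is a compact smooth submanifold of codimension zero in the sphere $S^{s-2}$. Conversely, any two nonempty submanifolds of this kind occur simultaneously for the two factors, on an open set of sufficiently large positive rank-$s$ matrices. Without genericity, the homotopy types of nonempty SFS are exactly those of the nonempty compact semialgebraic subsets of $S^{s-2}$.

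**Key words.** Nonnegative matrix factorization, set of feasible solutions, nested simplices, semialgebraic sets.

## 1. Introduction.

Let $D\in\mathbb R^{k\times n}$ be a nonnegative matrix of rank $s$. In this paper a *nonnegative matrix factorization* (NMF) is a representation

$$D=XY^T,\qquad X\in\mathbb R^{k\times s},\quad Y\in\mathbb R^{n\times s},\quad X,Y\ge0. \tag{1.1}$$

The suitably scaled columns of all possible factors $Y$ form the *set of feasible solutions* (SFS) $\mathcal M(D)\subset\mathbb R^{s-1}$. The columns of the factors $X$ form $\mathcal M(D^T)$. These sets originate in chemometrics, see [11] for $s=2$, [3] for $s=3$ and [8] for $s=4$.

Neymeyr and Sawall [13] developed the theory for general $s$, assuming that $D^TD$ and $DD^T$ are irreducible. They show that the SFS is a compact subset of a polytope $\mathcal N$ and does not contain the origin. Their *intersection property* [13, Thm. 7.2], see also [15], says that a ray from the origin either misses the SFS or meets it in a segment which ends on $\partial\mathcal N$. It leaves open which rays meet the SFS. For $s=3$ the possibilities are very limited: according to [13, Sec. 6], the SFS is a ring around the origin or consists of $3m$ pieces without holes. We know of no corresponding description for any $s\ge4$.

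Earlier topological work concerns the space of whole factorizations. Mond, Smith and van Straten [12] identify it with a space of simplices between two polytopes, study its homotopy type and describe the planar case completely. Finiteness and rigidity of factorizations are treated in [7, 10]. Shitov [16] proved a universality theorem for spaces of nonnegative factorizations; see [5] for nested polytopes. In these universality theorems the inner dimension grows with the set to be realized. They do not determine the SFS, which is the union of the vertex sets of all the simplices.

### 1.1. Aim and organization of this paper.

We determine which topological types of SFS occur in a fixed rank. A *domain* is a compact smooth submanifold of $S^{s-2}$ of codimension zero. It may have a boundary, and it may be disconnected or empty. Under the irreducibility assumption above we prove the following.

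1. For $s\ge3$ the intersection property holds for rays from every interior point of the inner polytope, and the inner end of the segment is a Lipschitz function of the direction (Theorem 3.1). For a generic positive matrix the SFS is a layer over a domain $W$, homeomorphic to $W\times[0,1]$ (Theorem 3.5).
2. For $s\ge4$ there is no further restriction. Any two nonempty domains occur together for $\mathcal M(D)$ and $\mathcal M(D^T)$. The matrix $D$ can be chosen positive and integral, and both types survive small perturbations of rank $s$. This is the main result (Theorem 6.2).
3. For $s\ge4$ this also determines all pairs of homotopy types, including those of non-generic matrices (Corollary 6.3).

For example, in rank four one SFS can be a ball while the other has any prescribed number of components with any prescribed numbers of handles. We do not classify non-generic SFS up to homeomorphism, and we give no bound on the size of the realizing matrices.

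Sec. 2 puts the two factors on an equal footing. Sec. 3 derives the normal form. Sec. 4 treats simplices between concentric balls. Sec. 5 modifies the balls so that the two SFS can be changed separately, and Sec. 6 proves the classification.

## 2. A symmetric representation of the factorization problem.

Throughout, $s\ge3$ and $d=s-1$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$, and its boundary is $\mathbb S=S^{s-2}$. We always assume that $D^TD$ and $DD^T$ are irreducible. This holds for positive $D$.

Let $D=U\Sigma V^T$ be a truncated singular value decomposition (SVD) with $U(:,1)>0$ and $V(:,1)>0$. The set $\mathcal M(D)$ consists of all $\alpha\in\mathbb R^d$ for which $V(1,\alpha^T)^T$ is a column of $Y$ in some NMF (1.1). Let

$$\mathcal N(D)=\{\alpha: V(1,\alpha^T)^T\ge0\},\qquad \mathcal I(D)=\operatorname{conv}\Big\{\frac{(DV)(i,2:s)^T}{(DV)_{i,1}}:\ i=1,\dots,k\Big\}.$$

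We use the following facts from [13, Thm. 4.2, Lemma 4.5, Thm. 4.6]. Both sets are polytopes with the origin in their interior, and $\mathcal M(D)$ is the set of vertices of the $d$-simplices $S$ with $\mathcal I(D)\subset S\subset\mathcal N(D)$.

The two factors are related by polarity, which is well known [7, 14]. A *body* is a compact convex subset of $\mathbb R^d$ with the origin in its interior. Bodies carry the Hausdorff metric. The map

$$K\mapsto K^\diamond=\{a:\ a\cdot x\ge-1/d\ \text{ for all }x\in K\}$$

is a continuous involution on bodies which reverses inclusions.

**DEFINITION 2.1.** *A* frame *$(v,a)$ consists of the vertices $v_0,\dots,v_d$ of a simplex $S$ with $0\in\operatorname{int}S$, together with the vectors $a_0,\dots,a_d$ determined by*

$$a_i\cdot v_j=-1/d\qquad(i\ne j). \tag{2.1}$$

*It is* admissible *for a pair of bodies $(A,B)$ if all $v_j\in A$ and all $a_j\in B$. It is* strictly admissible *if all these points are interior points. The set of all points $v_0$ of admissible frames is $\mathcal M(A,B)$.*

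The $a_i$ are the vertices of $S^\diamond$. Hence admissibility means $B^\diamond\subset S\subset A$, and

$$\mathcal M(D)=\mathcal M(\mathcal N(D),\mathcal I(D)^\diamond).$$

If $(v,a)$ is a frame, then so are $(a,v)$, $(tv,a/t)$ for $t>0$, and $(Rv,Ra)$ for orthogonal $R$. By (2.1), $a_i$ is a smooth function of the $v_j$ with $j\ne i$, and conversely.

We often use the following *compactness principle*. If $(A_m,B_m)$ converges to a pair of bodies $(A,B)$, then any sequence of frames admissible for $(A_m,B_m)$ has a subsequence which converges to a frame admissible for $(A,B)$. Indeed, the simplices are uniformly bounded and contain a fixed ball around the origin. In particular, $\mathcal M(A,B)$ is compact.

For $u\in\mathbb S$ let

$$\lambda_{A,B}(u)=\min\{t>0:\ \mathbb R_+u\cap\mathcal M(tA,B)\ne\emptyset\}.$$

A large regular simplex with a vertex on $\mathbb R_+u$ shows that such numbers $t$ exist. They satisfy $B^\diamond\subset tA$, and the minimum is attained by compactness.

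**LEMMA 2.2.** *The ray $\mathbb R_+u$ meets $\mathcal M(A,B)$ if and only if $\lambda_{A,B}(u)\le1$. It contains the point $v_0$ of a strictly admissible frame if and only if $\lambda_{A,B}(u)<1$. The function $\lambda_{A,B}$ is Lipschitz continuous and depends continuously on $(A,B)$ in the maximum norm. For polytopes it is semialgebraic.*

*Proof.* The first assertion holds because $\mathcal M(tA,B)$ grows with $t$. A strictly admissible frame is admissible for $(tA,B)$ with some $t<1$. Conversely, if $(v,a)$ is admissible for such a pair, then $(t'v,a/t')$ is strictly admissible for $(A,B)$ when $1<t'<1/t$.

Enlarging $A$ or $B$ cannot increase $\lambda_{A,B}$, and

$$\lambda_{tA,t'B}=\lambda_{A,B}/(tt'). \tag{2.2}$$

Suppose that $(1+\varepsilon)^{-1}A\subset A'\subset(1+\varepsilon)A$, and likewise for $B'$. Then $\lambda_{A',B'}/\lambda_{A,B}$ lies between $(1+\varepsilon)^{-2}$ and $(1+\varepsilon)^2$. This proves continuous dependence.

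For $u,u'\in\mathbb S$ choose a rotation $R$ with $Ru=u'$ and $\|R-I\|=|u-u'|$. Then $\lambda_{A,B}(u')=\lambda_{R^TA,R^TB}(u)$, and the preceding estimate applies with $\varepsilon=O(|u-u'|)$. The last assertion follows from the Tarski–Seidenberg theorem [1]. □

Next we pass from polytopes back to matrices. Two pairs $(A,M)$ and $(A',M')$ with $M\subset A$ and $M'\subset A'$ are *homeomorphic* if some homeomorphism $A\to A'$ maps $M$ onto $M'$.

**LEMMA 2.3.** *Let the convex hulls of $b_1,\dots,b_k\in\mathbb R^d$ and of $c_1,\dots,c_n\in\mathbb R^d$ be bodies $B^\diamond$ and $A^\diamond$, respectively. Assume that*

$$D_{ij}=1+d\,b_i\cdot c_j>0\quad\text{for all } i,j. \tag{2.3}$$

*Then $D$ has rank $s$. The pair $(\mathcal N(D),\mathcal M(D))$ is homeomorphic to $(A,\mathcal M(A,B))$, and $(\mathcal N(D^T),\mathcal M(D^T))$ is homeomorphic to $(B,\mathcal M(B,A))$. This remains true after positive scalings of the rows and columns of $D$.*

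*Proof.* The matrices with the rows $(1,b_i^T)$ and $(1,d\,c_j^T)$ have rank $s$, and so has $D$. The row space of $D$ consists of the vectors $(t+d\,x\cdot c_j)_j$. For $x\ne0$ some $x\cdot c_j$ is negative. Hence the nonzero nonnegative vectors of the row space are the positive multiples of

$$y(x)=(1+d\,x\cdot c_j)_j,\qquad x\in A.$$

They are also the positive multiples of $V(1,\alpha^T)^T$ with $\alpha\in\mathcal N(D)$. Matching these two sections of one cone gives a homeomorphism $A\to\mathcal N(D)$.

Up to scaling, the columns of a factor $Y$ are a basis $y(v_0),\dots,y(v_d)$ with $v_j\in A$ whose cone contains all rows $y(b_i)$. This condition means $B^\diamond\subset\operatorname{conv}\{v_0,\dots,v_d\}$. Thus the homeomorphism maps $\mathcal M(A,B)$ onto $\mathcal M(D)$. Transposition exchanges $A$ and $B$. Positive scalings change the cone and the rays of the rows only by a common linear isomorphism. □

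## 3. The intersection property and a normal form of the SFS.

Part (i) of the next theorem extends the geometric argument indicated in [13, Remark 7.3].

**THEOREM 3.1.** *Let $A,B$ be bodies with $r\mathbb B\subset B^\diamond$, where $r>0$. Put $\mathcal M=\mathcal M(A,B)$ and $\Omega=\{\lambda_{A,B}\le1\}$. Let $\rho^*(u)=\max\{\rho:\rho u\in A\}$ for $u\in\mathbb S$, and $\rho_*(u)=\min\{\rho>0:\rho u\in\mathcal M\}$ for $u\in\Omega$.*

*(i) If $\alpha\in\mathcal M$, $z\in B^\diamond$, $t\ge0$ and $x=\alpha+t(\alpha-z)\in A$, then $x\in\mathcal M$. Hence a ray from any interior point of $B^\diamond$ misses $\mathcal M$ or meets it in a segment which ends on $\partial A$.*

*(ii) The function $1/\rho_*$ has the Lipschitz constant $1/r$ on $\Omega$. Moreover, $\rho_*=\rho^*$ on the boundary of $\Omega$, and $\rho_*<\rho^*$ wherever $\lambda_{A,B}<1$.*

*(iii) The set $\mathcal M$ is homotopy equivalent to $\Omega$.*

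*Proof.* (i) Take an admissible frame with $v_0=\alpha$ and write $z=\sum_j\mu_jv_j$ as a convex combination. Then

$$\alpha=\frac{x+t\sum_{j\ge1}\mu_jv_j}{1+t(1-\mu_0)}$$

is a convex combination of $x,v_1,\dots,v_d$. Replacing $v_0$ by $x$ therefore enlarges the simplex within $A$. The statement on rays follows, since $\mathcal M$ is compact and contains no interior point of $B^\diamond$.

(ii) For $u,u'\in\mathbb S$ and $\rho,\rho'>0$ we have

$$\rho u\in\mathcal M,\quad\rho'u'\in A,\quad\frac1\rho-\frac1{\rho'}>\frac{|u-u'|}{r}\quad\Longrightarrow\quad\rho'u'\in\mathcal M. \tag{3.1}$$

This is (i) with $z=(u-u')/(1/\rho-1/\rho')$ and $t=\rho'/\rho-1$.

For $u,u'\in\Omega$ take $\rho=\rho_*(u)$ and let $\rho'$ increase to $\rho_*(u')$. The conclusion of (3.1) fails for these $\rho'$, so $1/\rho_*(u)-1/\rho_*(u')\le|u-u'|/r$.

If $\rho_*(u)<\rho'<\rho^*(u)$, then (3.1) applies to all $u'$ near $u$, and $u$ is an interior point of $\Omega$. The last assertion of (ii) follows from Lemma 2.2.

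(iii) Pushing points outward along the rays from the origin is a deformation retraction onto $\mathcal M\cap\partial A$. This set is homeomorphic to $\Omega$. □

Setting $\rho_*=\rho^*$ outside $\Omega$ thus gives a continuous function on $\mathbb S$.

**DEFINITION 3.2.** *For a domain $W\subset\mathbb S$ let $\ell(u)=\frac14\operatorname{dist}(u,\mathbb S\setminus W)$, with $\ell=\frac12$ if $W=\mathbb S$. The* layer *over $W$ is*

$$\mathcal L(W)=\{\rho u:\ u\in W,\ 1-\ell(u)\le\rho\le1\}.$$

*The set $\mathcal M(A,B)$ has* type $W$ *if $(A,\mathcal M(A,B))$ is homeomorphic to $(\mathbb B,\mathcal L(W))$.*

For $\mathcal M(D)$ the ambient body is $\mathcal N(D)$. A radial rescaling replaces $\ell$ by any continuous function with values in $[0,\frac12]$ which is positive exactly on $\operatorname{int}W$. Hence domains related by a diffeomorphism of $\mathbb S$ define the same type.

In particular, we can take $\ell$ linear across a collar of $\partial W$ in $W$ and constant on the rest of $W$. Over the collar the layer is then the product of $\partial W$ and a triangle. Map this triangle homeomorphically onto a rectangle, fixing the side along which it is attached to the rest of the layer. This shows that

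$$\mathcal L(W)\ \text{ is homeomorphic to }\ W\times[0,1]. \tag{3.2}$$

A *bicollar* of $W$ is a smooth embedding $\psi:\partial W\times[-1,1]\to\mathbb S$ with $\psi(w,0)=w$, such that $\psi(w,t)\in W$ exactly for $t\ge0$. We call a continuous function $f:\mathbb S\to\mathbb R$ *adapted* to $W$ if there is a bicollar with two properties:

- $f(\psi(w,t))$ is strictly decreasing in $t$ for each $w$;
- outside $\psi(\partial W\times(-1,1))$ we have $f<1$ on $W$ and $f>1$ off $W$.

**LEMMA 3.3.** *If $f$ is adapted to $W$, then a homeomorphism $\Phi$ of $\mathbb S$ maps $W$ onto $\{f\le1\}$ and $\operatorname{int}W$ onto $\{f<1\}$. If $\lambda_{A,B}$ is adapted to $W$, then $\mathcal M(A,B)$ has type $W$.*

*Proof.* For each $w\in\partial W$ there is exactly one $t(w)\in(-1,1)$ with $f(\psi(w,t(w)))=1$. The function $t(w)$ has a compact graph and is therefore continuous. On each line of the bicollar let $\Phi$ be the piecewise linear map which sends $-1,0,1$ to $-1,t(w),1$. Elsewhere let $\Phi$ be the identity.

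For $f=\lambda_{A,B}$, Theorem 3.1 gives $\Omega=\Phi(W)$ and $\{\rho_*<\rho^*\}=\Phi(\operatorname{int}W)$. Map the radius of $\mathbb B$ in direction $u$ to the radius of $A$ in direction $\Phi(u)$, piecewise linearly, so that

$$0,\quad 1-\ell(u),\quad 1\qquad\text{go to}\qquad 0,\quad\rho_*(\Phi(u)),\quad\rho^*(\Phi(u)).$$

The outer intervals degenerate for the same $u$ on both sides. We obtain a continuous bijection $\mathbb B\to A$, hence a homeomorphism, which maps $\mathcal L(W)$ onto $\mathcal M(A,B)$. □

Extend a Lipschitz function $f$ on $\mathbb S$ by $f(tu)=f(u)$ for $t>0$. Its Clarke subdifferential $\partial f(u)$ is the convex hull of all limits of gradients $\nabla f(x)$ with $x\to u$. A value $f(u)$ with $0\in\partial f(u)$ is called *critical*. By the nonsmooth Sard theorem of Bolte, Daniilidis, Lewis and Shiota [2], a locally Lipschitz semialgebraic function has only finitely many critical values. The next lemma is a standard smoothing argument.

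**LEMMA 3.4.** *If $f:\mathbb S\to\mathbb R$ is Lipschitz continuous and $1$ is not a critical value, then $f$ is adapted to a domain.*

*Proof.* If $f$ omits the value $1$, take $W=\mathbb S$ or $W=\emptyset$. Otherwise let $f(u)=1$. The compact convex set $\partial f(u)\subset u^\perp$ does not contain $0$. Hence some tangent vector has scalar product less than $-1$ with all its elements. By upper semicontinuity of $\partial f$ and a partition of unity, there are a smooth tangent vector field $\xi$ and a number $\beta>0$ with

$$\xi(u)\cdot\nabla f(x)\le-1\qquad\text{if }|f(u)-1|\le3\beta,\ |x-u|\le\beta\text{ and }\nabla f(x)\text{ exists}.$$

All sufficiently fine mollifications of $f$ therefore have derivative at most $-1$ along $\xi$ on $\{|f-1|\le3\beta\}$. Passing to the limit shows that $f$ decreases strictly along trajectories within this set.

Fix such a mollification $g$, restricted to $\mathbb S$, with $|g-f|<\beta$. Then $W=\{g\le1\}$ is a domain. The trajectories of $\xi$, parametrized by $g=1-2\beta t$, form a bicollar with image $\{|g-1|\le2\beta\}$. Where $|g-1|\ge2\beta$, the numbers $f-1$ and $g-1$ have the same sign. □

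Let $\mathcal P(k,n,s)$ be the manifold of entrywise positive $k\times n$ matrices of rank $s$. A property holds for *generic* $D$ if it holds outside a closed semialgebraic subset of lower dimension.

**THEOREM 3.5.** *Let $s\ge3$. For generic $D\in\mathcal P(k,n,s)$ there are domains $W_1,W_2$ such that $\mathcal M(D)$ has type $W_1$ and $\mathcal M(D^T)$ has type $W_2$.*

*Proof.* Write $\lambda_D$ for the function of the pair $(\mathcal N(D),\mathcal I(D)^\diamond)$. Another choice of the SVD changes it only by an orthogonal transformation of the argument. Let $\mathcal E$ be the set of all $D$ for which $1$ is a critical value of $\lambda_D$ or of $\lambda_{D^T}$. This condition is expressed by a first-order formula, so $\mathcal E$ is semialgebraic. By Lemmas 3.3 and 3.4 the assertion holds outside $\mathcal E$.

For $0<t\le1$ consider

$$D_t=U\operatorname{diag}(\sigma_1,t\sigma_2,\dots,t\sigma_s)V^T=tD+(1-t)\sigma_1U(:,1)V(:,1)^T.$$

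This matrix lies in $\mathcal P(k,n,s)$, with $\mathcal N(D_t)=\mathcal N(D)$ and $\mathcal I(D_t)=t\,\mathcal I(D)$. By (2.2) we have $\lambda_{D_t}=t\lambda_D$, and likewise for the transpose. Hence $D_t\in\mathcal E$ for only finitely many $t$.

Thus $\mathcal E$ has no interior points. As it is semialgebraic, its closure has lower dimension [1]. □

## 4. Regular frames.

A frame is *regular* if $v_j=a_j\in\mathbb S$ for all $j$. Its vertices then form a regular simplex. Any two unit vectors with scalar product $-1/d$ are vertices of a regular frame. The first lemma is the concentric case of the classical inequality between the circumradius and the inradius of a simplex [9]; see [6] for ellipsoids.

**LEMMA 4.1.** *A frame which is admissible for $(\mathbb B,\mathbb B)$ is regular.*

*Proof.* Write $0=\sum_j\mu_jv_j$ with $\mu_j>0$ and $\sum_j\mu_j=1$. Multiplication by $a_i$ gives

$$(1-\mu_i)/d=\mu_i\,a_i\cdot v_i\le\mu_i.$$

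Thus $\mu_i\ge1/(d+1)$ for all $i$, and equality must hold throughout. Hence $a_i\cdot v_i=1$, which forces $a_i=v_i\in\mathbb S$. □

If one of the $2s$ points may leave the ball, then all the others can move inward.

**LEMMA 4.2.** *Every regular frame is the initial point of a smooth curve of frames along which $v_0$ stays on its ray and the norms of all other points have negative initial derivatives. The same holds with any $v_j$ or $a_j$ in place of $v_0$.*

*Proof.* By symmetry it suffices to treat $v_0$. Write the vertices as $u$ and $r_0e_j-u/d$ for $j=1,\dots,d$. Here $r_0=(1-d^{-2})^{1/2}$, and the $e_j\perp u$ are unit vectors with $e_i\cdot e_j=-1/(d-1)$ for $i\ne j$. For $h,r,q>0$ the points

$$v_0=hu,\qquad v_j=re_j-qu,\qquad a_0=\frac{u}{dq},\qquad a_j=\frac{(d-1)(1+q/h)}{dr}\,e_j-\frac{u}{dh}$$

satisfy (2.1) and form a frame. The regular frame belongs to $(h,r,q)=(1,r_0,1/d)$.

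Take $\dot q=1$ and $\dot r=-1$. Since $r_0>1/d$, the norms of $a_0,v_1,\dots,v_d$ have negative derivatives. These norms do not depend on $h$, whereas $\partial|a_j|/\partial h<0$ for $j\ge1$. It remains to take $\dot h$ large. □

A vector $\xi$ *points into* a body $K$ at $x\in K$ if $x+t\xi\in\operatorname{int}K$ for some $t>0$. Convexity gives two facts.

- Every differentiable curve which starts at $x$ with such a velocity lies in $\operatorname{int}K$ for small positive times.
- If also $K_m\to K$, $K_m\ni x_m\to x$ and $\xi_m\to\xi$, then $\xi_m$ points into $K_m$ at $x_m$ for large $m$.

For $u\in\mathbb S$ let

$$Q(u)=\{x:\ |x|^2\le u\cdot x\}$$

be the ball with diameter $[0,u]$. It lies in $\mathbb B$ and meets $\mathbb S$ only in $u$. If $Q(u)\subset K$ and $u\cdot\xi<0$, then $\xi$ points into $K$ at $u$.

In the next statement the body of a point $v_j$ is $A$, and the body of a point $a_j$ is $B$.

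**COROLLARY 4.3.** *Suppose that one of the $2s$ points of a regular frame is interior to its body, and that for each other point $x$ the body of $x$ contains $Q(x)$. Then $\lambda_{A,B}(u)<1$ for every vertex $u$ of the frame.*

*Proof.* Apply Lemma 4.2 with the interior point as the exceptional one. Compose the curve with a smooth curve of rotations, starting at the identity, which keeps the point $v_j=u$ on its ray. Rotations do not change norms. Thus all initial velocities point into the respective bodies, and the frames are strictly admissible for small positive times. □

## 5. A body which decouples the two factors.

From now on $s\ge4$, that is, $d\ge3$. Fix $p\in\mathbb S$ and let $H=\{x:p\cdot x\le1\}$.

We shall create the topology of $\mathcal M(A,B)$ by cutting $A$ near $p$. Such a cut destroys the regular frames with $v_0=a_0=p$, so it could also make a hole in $\mathcal M(B,A)$. To prevent this we build in a sheared frame with $a_0=p$ and $v_0\ne p$. Its other points sit at corners of the bodies. This makes it rigid, so that it has no effect on $\mathcal M(A,B)$ near $p$.

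**THEOREM 5.1.** *There are a body $K$ and a number $\theta_0\in(0,\frac14)$ with the following properties.*

*(a) $\lambda_{K\cap H,-(K\cap H)}(u)<1$ for all $u\in\mathbb S\setminus\{p\}$.*

*(b) Every $u\in\mathbb S$ with $|u-p|<\theta_0$ lies in $\operatorname{int}K$ and in $\mathcal M(K,-K)$.*

*(c) For such $u$, every frame which is admissible for $(K,-K)$ and has $v_0=\rho u$ with $0<\rho\le1$ is regular. For this frame $K$ contains the balls $Q(v_1),\dots,Q(v_d)$ and $Q(-a_0),\dots,Q(-a_d)$.*

*Proof.* We choose parameters $\varepsilon,\theta,\eta,\tau,\sigma$ in this order. For brevity, "admissible for $C$" means admissible for $(C,-C)$.

*Step 1: Enlarging the ball.* Let

$$\Gamma=\Big\{u\in\mathbb S:\ p\cdot u\le\tfrac12,\ |p\cdot u|\ge\tfrac1{2d}\Big\},\qquad E=\Big\{u\in\mathbb S:\ p\cdot u=-\tfrac1d\Big\}.$$

The relative interior of $\Gamma$ contains $-p$, $E$ and $-E$. For $\varepsilon>0$ and $0\le\eta\le\frac14$ put

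$$C_\eta=\{x:\ |x|\le1+\varepsilon,\ \ u\cdot x\le1-\eta\ \text{ for all }u\in\Gamma\}.$$

Then $\mathbb B\subset C_0$ and $(1-\eta)C_0\subset C_\eta\subset C_0$. Every unit vector at distance less than $\frac14$ from $p$ is interior to $C_\eta$.

We can fix $\varepsilon$ so small that

$$\text{every frame with }v_0=p\text{ which is admissible for }C_0\text{ is regular.} \tag{5.1}$$

Indeed, by compactness and Lemma 4.1, such frames approach the regular frames with $v_0=p$ as $\varepsilon\to0$. For small $\varepsilon$ the directions of $v_1,\dots,v_d,-a_0,\dots,-a_d$ therefore lie in $\Gamma$. A point of $C_0$ with direction in $\Gamma$ has norm at most $1$, and Lemma 4.1 applies.

Next we show that

$$\lambda_{C_0\cap H,-(C_0\cap H)}(u)<1\qquad\text{for }u\ne\pm p. \tag{5.2}$$

The body $C_0\cap H$ contains $\mathbb B$, and all unit vectors outside $\Gamma\cup\{p\}$ are interior to it. If $|p\cdot u|>\frac12$, then $u$ or $-u$ is such a vector, and Corollary 4.3 applies to any regular frame with the vertex $u$.

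Now let $|p\cdot u|\le\frac12$. The equator $\mathbb S\cap p^\perp$ is connected because $d\ge3$. On it the function $z\mapsto z\cdot u$ takes all values in $[-\sqrt3/2,\sqrt3/2]$, including $-1/d$. So some regular frame has the vertex $u$ and a vertex on the equator. The latter is an interior point, and Corollary 4.3 applies again.

*Step 2: Two regular simplices.* Choose regular frames with vertices $p,z_1,\dots,z_d$ and $p,y_1,\dots,y_d$ such that

$$z_i\cdot y_j\ne-1/d\qquad\text{for all }i,j\ge1.$$

To find them, put $y_j=Rz_j$ with a rotation $R$ which fixes $p$. These rotations form the connected group $SO(d-1)$, which acts transitively on $E$. Each function $R\mapsto z_i\cdot Rz_j$ is analytic and nonconstant, so almost every $R$ is suitable. In particular, no $y_j$ equals a $z_i$.

Let $Z$ be the closed $\theta$-neighborhood in $\mathbb S$ of $\{-p,\pm z_1,\dots,\pm z_d\}$, and let $Z'$ be the open $2\theta$-neighborhood. Fix $\theta\in(0,\frac14)$ so small that the closure of $Z'$ lies in $\Gamma$ and contains none of the $\pm y_j$, and that

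$$u\in Z\cap E\quad\Longrightarrow\quad-u\in Z\ \text{ and }\ u\cdot y_j\ne-1/d\ \text{ for }j=1,\dots,d. \tag{5.3}$$

By (5.2) and Lemma 2.2 we can then fix $\eta\in(0,\frac14]$ such that

$$\lambda_{C_\eta\cap H,-(C_\eta\cap H)}(u)<1\qquad\text{if }|u-p|\ge\theta\text{ and }|u+p|\ge\theta. \tag{5.4}$$

Take a unit vector $e\perp p$. For small $\tau\ge0$ let $(v^\tau,a^\tau)$ be the frame with

$$v_0^\tau=p+\tau e,\qquad v_j^\tau=y_j\quad(j\ge1).$$

Then $a_0^\tau=p$, and $a_j^\tau\to y_j$ as $\tau\to0$. For $\sigma\ge0$ define

$$K(\tau,\sigma)=\operatorname{conv}\Big(C_\eta\ \cup\bigcup_{w\in Z}Q(w)\ \cup\bigcup_{j=1}^d(y_j+\sigma\mathbb B)\ \cup\bigcup_{j=1}^d(-a_j^\tau+\sigma\mathbb B)\Big).$$

We call the points of this compact union the *generators*. For all sufficiently small $\tau,\sigma$ we have

$$u\in Z',\ x\in K(\tau,\sigma)\quad\Longrightarrow\quad u\cdot x\le1,\ \text{ with equality only if }x=u\in Z. \tag{5.5}$$

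It suffices to check this for the generators. There it follows from $Z'\subset\Gamma$, from $Q(w)\subset\mathbb B$ and $Q(w)\cap\mathbb S=\{w\}$, and from the positive distance between $Z'$ and the $\pm y_j$.

Call a frame *localized* if the directions of $v_1,\dots,v_d,-a_0,\dots,-a_d$ lie in $Z'$. This is an open condition. By (5.5) and Lemma 4.1 the following holds:

(L) A localized frame with $|v_0|\le1$ which is admissible for $K(\tau,\sigma)$ is regular, and its points $v_1,\dots,v_d,-a_0,\dots,-a_d$ lie in $Z$.

*Step 3: Rigidity of the sheared frame.* We claim that, for all small $\tau>0$, every frame with $v_0=p$ which is admissible for $K(\tau,0)$ is localized.

Suppose that there are counterexamples $(v,a)$ for a sequence of positive $\tau\to0$. We may assume that they converge. The limit is not localized and is admissible for $K(0,0)\subset C_0$. By (5.1) it is regular, with vertices $p$ and $u_1,\dots,u_d\in E$.

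On $C_\eta$ we have $u_j\cdot x\le1-\eta$, and all other generators of $K(0,0)$ lie in $\mathbb B$. Hence $u_j$ is itself one of these other generators, so $u_j\in Z\cup\{y_1,\dots,y_d\}$. If all $u_j$ were in $Z$, the limit would be localized by (5.3). So one of them is a $y_i$, and by (5.3) none of the others lies in $Z$. After relabeling, $u_j=y_j$ for all $j$. Put $y_0=p$ and

$$\Delta v_j=v_j-v_j^\tau,\qquad\Delta a_j=a_j-a_j^\tau,\qquad\Delta=\sum_{j=1}^d\big(|\Delta v_j|+|\Delta a_j|\big).$$

The point $v_0$ depends smoothly on $a_1,\dots,a_d$, and $a_0$ depends smoothly on $v_1,\dots,v_d$. Therefore

$$|\Delta v_0|+|\Delta a_0|=O(\Delta). \tag{5.6}$$

Let $j\ge1$. Since $\pm y_j\in\Gamma\setminus Z$, the function $x\mapsto y_j\cdot x$ is bounded by a constant less than $1$ on all generators of $K(\tau,0)$ other than $y_j$. The same holds on all generators of $-K(\tau,0)$ other than $a_j^\tau$. The constant is independent of small $\tau$, while $y_j\cdot a_j^\tau\to1$. Hence there is a $\kappa>0$, independent of small $\tau$, with

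$$\begin{aligned}y_j\cdot(x-v_j^\tau)&\le-\kappa|x-v_j^\tau|&&\text{for }x\in K(\tau,0),\\ y_j\cdot(x-a_j^\tau)&\le-\kappa|x-a_j^\tau|&&\text{for }x\in-K(\tau,0).\end{aligned} \tag{5.7}$$

Indeed, these inequalities hold for the generators and define convex sets. For $j=0$ we have $p\cdot\Delta v_0=0$. We also have $p\cdot\Delta a_0\le0$, by (5.5) with $u=-p$ and $x=-a_0$.

Both frames satisfy (2.1), and $\sum_{i\ne j}y_i=-y_j$ for each $j$. Summing over all ordered pairs $i\ne j$ and using (5.6) and (5.7) gives

$$\begin{aligned}0&=\sum_{i\ne j}\big(a_i\cdot v_j-a_i^\tau\cdot v_j^\tau\big)=\sum_{i\ne j}\big(a_i\cdot\Delta v_j+\Delta a_i\cdot v_j^\tau\big)\\&=-\sum_{j=0}^dy_j\cdot(\Delta v_j+\Delta a_j)+o(1)\,\Delta\ \ge\ (\kappa-o(1))\,\Delta.\end{aligned}$$

Thus $\Delta=0$ for small $\tau$ in the sequence. By (5.6) this contradicts $\Delta v_0=-\tau e\ne0$. The claim is proved.

*Step 4: The body $K$.* Fix $\tau>0$ as in Step 3, and so small that $v_0^\tau\in\operatorname{int}C_\eta$ and $-a_j^\tau\in\operatorname{int}H$ for all $j$. There are $\sigma>0$, small enough for (5.5), and $\theta_0\in(0,\theta]$ such that every frame with $|v_0-p|<2\theta_0$ which is admissible for $K(\tau,\sigma)$ is localized. Otherwise the compactness principle, applied as $\sigma,\theta_0\to0$, would contradict Step 3. Put $K=K(\tau,\sigma)$.

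Let $u\in\mathbb S$ with $|u-p|<\theta$. Apply a rotation $R$ with $Rp=u$ and $\|R-I\|=|u-p|$ to $p,z_1,\dots,z_d$. This gives a regular frame with vertices $u,u_1,\dots,u_d$ such that $-u$ and all $\pm u_j$ lie in $Z$. Since $u\in\operatorname{int}C_\eta$, this frame is admissible for $K$. This proves (b).

If moreover $u\ne p$, then $u\in\operatorname{int}(K\cap H)$. The balls $Q(w)$ with $w\in Z$ lie in $K\cap H$. So Corollary 4.3 applies to this frame, with the interior point $v_0=u$. It also applies to the negative of this frame, with the interior point $a_0=-u$. Together with (5.4) this proves (a) for all directions except $-p$.

For the direction $-p$ consider the frame with $v_0=(1-t)v_0^\tau$ and $v_j=(1+t)y_j$ for $j\ge1$. For small $t>0$ it is strictly admissible for $K\cap H$. Indeed, $v_0$ is interior to $C_\eta\cap H$, and $-a_0=-p/(1+t)$ is interior to $Q(-p)$. The remaining $v_j$ and $-a_j$ are interior to $H$ and to the balls of radius $\sigma$. Hence the frame $(-a,-v)$ is strictly admissible as well. Its first point lies on the ray through $-p$, which completes (a).

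For $\rho=1$, property (c) follows from (L). The case $\rho<1$ cannot occur. By Theorem 3.1 it would give admissible frames with $v_0=\rho'u$ for $\rho'<1$ arbitrarily close to $1$. Such frames are localized, and (L) forces $|v_0|=1$. □

## 6. The classification of the SFS.

We now cut two copies of $K$ near $p$. Each cut follows the unit sphere closely and passes inside it exactly over the complement of a prescribed domain.

**LEMMA 6.1.** *Let $s\ge4$ and let $W_1,W_2$ be nonempty domains. There is a nonempty open set of pairs of bodies $(A,B)$ for which $B^\diamond\subset\operatorname{int}A$, the set $\mathcal M(A,B)$ has type $W_1$, and $\mathcal M(B,A)$ has type $W_2$.*

*Proof.* Take $K$ and $\theta_0$ from Theorem 5.1, and let $0<\delta<\theta_0$.

*Step 1: The cuts.* Rotate $W_i$ so that $-p$ is an interior point. Then contract its complement toward $p$ by a dilation in stereographic coordinates. This does not change the type. So we may assume that

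$$\{u\in\mathbb S:\ |u-p|\ge\delta\}\subset\operatorname{int}W_i.$$

Choose a smooth function $\varphi_i$ on $\mathbb R^d$ which is positive on $\operatorname{int}W_i$, is negative on $\mathbb S\setminus W_i$, and has nonzero tangential gradient on $\partial W_i$.

Let $\chi$ be the $C^2$ function with $\chi(r)=r^2$ for $0\le r\le\delta$ and $\chi''(r)=2\exp(1-r/\delta)$ for $r\ge\delta$. Then $0\le\chi(r)\le\min\{r^2,4\delta r\}$, and the Hessian of $x\mapsto\chi(|x-p|)$ is positive definite everywhere. Put

$$G_i(x)=2(p\cdot x-1)+\chi(|x-p|)-\gamma\varphi_i(x),\qquad K_i=\{x\in K:\ G_i(x)\le0\}.$$

Here $\gamma>0$ is so small that, on $K$, the function $G_i$ is convex and $\gamma|\varphi_i|\le\delta$.

On $\mathbb S$ we have $2(p\cdot u-1)=-|u-p|^2$. Hence $G_i=-\gamma\varphi_i$ on the cap $|u-p|\le\delta$, and $G_i<0$ on the rest of $\mathbb S$. On $K$ we have

$$|G_i(x)-2(p\cdot x-1)|\le(4\operatorname{diam}K+1)\,\delta.$$

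Thus $K_i\to K\cap H$ as $\delta\to0$, uniformly in the other choices. Write $\lambda=\lambda_{K_1,-K_2}$. By Theorem 5.1(a) and Lemma 2.2 we can fix $\delta$ so small that

- $\lambda(u)<1$ and $\lambda_{K_2,-K_1}(u)<1$ for $|u-p|\ge\theta_0$;
- $G_1$ and $G_2$ are negative on $K\cap\{x:p\cdot x\le\frac{19}{24}\}$.

For a frame as in Theorem 5.1(c), each of the points $v_1,\dots,v_d,-a_0,\dots,-a_d$ has scalar product at most $\frac1d+\frac14\le\frac7{12}$ with $p$. On the corresponding balls $Q$ we therefore have $p\cdot x\le\frac{19}{24}$. So these balls lie in $K_1\cap K_2$.

*Step 2: The feasible directions.* We show that

$$\lambda<1\ \text{ on }\operatorname{int}W_1,\qquad\lambda>1\ \text{ on }\mathbb S\setminus W_1. \tag{6.1}$$

Only directions with $|u-p|<\theta_0$ remain to be checked. If $u\in\operatorname{int}W_1$, then $G_1(u)<0$, so $u\in\operatorname{int}K_1$. Corollary 4.3 applies to the frame given by Theorem 5.1(b) and (c).

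If $u\notin\operatorname{int}W_1$, then $G_1(u)\ge0>G_1(0)$. By convexity $K_1$ contains no point $\rho u$ with $\rho>1$. By Theorem 5.1(c), a frame with $v_0\in\mathbb R_+u$ which is admissible for $(K_1,-K_2)$ must be regular, with $v_0=u$. This requires $G_1(u)\le0$, that is, $u\in\partial W_1$. This proves (6.1). By continuity, $\lambda=1$ on $\partial W_1$.

*Step 3: Stability.* Let $\psi$ be a bicollar of $W_1$. We claim that there are $\beta\in(0,1)$ and a neighborhood of $(K_1,-K_2)$ such that, for all $(A,B)$ in it, all $w\in\partial W_1$ and all $|t|\le\beta$,

$$\lambda_{A,B}(\psi(w,t+r))<\lambda_{A,B}(\psi(w,t))\qquad\text{for all sufficiently small }r>0. \tag{6.2}$$

Otherwise (6.2) fails along sequences $(A_m,B_m)\to(K_1,-K_2)$, $w_m\to w$ and $t_m\to0$. The numbers $\lambda_m=\lambda_{A_m,B_m}(\psi(w_m,t_m))$ tend to $1$. Choose frames $(v^m,a^m)$ which are admissible for $(\lambda_mA_m,B_m)$ and have $v_0^m$ on the ray through $\psi(w_m,t_m)$.

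After passing to a subsequence, these frames converge to a frame $(v,a)$ admissible for $(K_1,-K_2)$. By Steps 1 and 2 it is regular with $v_0=w$. Moreover $Q(v_j)\subset K_1$ for $j\ge1$, and $Q(a_j)\subset-K_2$ for all $j$.

Let $\xi=\partial_t\psi(w,0)$, and choose a skew-symmetric matrix $\Xi$ with $\Xi w=\xi$. Run the curve of Lemma 4.2 through $(v,a)$ with speed $\omega>0$, and apply the rotation $\exp(r\Xi)$ at time $r$. Denote the initial velocities of the resulting curve by $\dot v_j$ and $\dot a_j$.

Rotations preserve norms, so all these velocities except possibly $\dot v_0$ point into the respective bodies. Further, $\dot v_0=\xi+\omega\dot h\,w$ with $\dot h$ from Lemma 4.2. We have $w\in\operatorname{int}K$, $G_1(w)=0$ and

$$\nabla G_1(w)\cdot\xi=-\gamma\,\nabla\varphi_1(w)\cdot\xi<0.$$

So we can fix $\omega$ so small that $\dot v_0$ points into $K_1$ as well.

Now deform the frame $(v^m,a^m)$ by

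$$v_0^m(r)=\big(|v_0^m|+\omega\dot h\,r\big)\,\psi(w_m,t_m+r),\qquad v_j^m(r)=v_j^m+r\dot v_j\quad(j\ge1),$$

with $a^m(r)$ given by (2.1). The initial velocities of the $v_j^m(r)$ converge to the $\dot v_j$. Since $a$ is a smooth function of $v$, those of the $a_j^m(r)$ converge to the $\dot a_j$. For large $m$ they therefore point into $\lambda_mA_m$ and $B_m$, respectively.

The deformed frames are then strictly admissible for $(\lambda_mA_m,B_m)$ for all small $r>0$. By Lemma 2.2 and (2.2) this means $\lambda_{A_m,B_m}(\psi(w_m,t_m+r))<\lambda_m$, contrary to the choice of the sequences. This proves (6.2).

*Step 4: The two types.* By (6.2), the continuous function $t\mapsto\lambda_{A,B}(\psi(w,t))$ attains its minimum on a closed subinterval of $[-\beta,\beta]$ only at the right endpoint. So it is strictly decreasing on $[-\beta,\beta]$.

On the compact complement of $\psi(\partial W_1\times(-\beta,\beta))$, the inequalities (6.1) persist for all $(A,B)$ close enough to $(K_1,-K_2)$. For these pairs $\lambda_{A,B}$ is adapted to $W_1$, and $\mathcal M(A,B)$ has type $W_1$ by Lemma 3.3. Since $W_1\ne\emptyset$, we have $\lambda_{A,B}<1$ somewhere. This implies $B^\diamond\subset\operatorname{int}A$.

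Exchanging the indices shows that $\mathcal M(-B,-A)$ has type $W_2$ when $(-B,-A)$ is close to $(K_2,-K_1)$. Finally, $\mathcal M(B,A)=-\mathcal M(-B,-A)$. □

We can now prove the main result.

**THEOREM 6.2 (Classification).** *Let $s\ge4$.*

*(i) For all $k,n\ge s$ and generic $D\in\mathcal P(k,n,s)$, either $D$ has no NMF (1.1), or $\mathcal M(D)$ and $\mathcal M(D^T)$ have types $W_1$ and $W_2$ for some nonempty domains $W_1,W_2\subset S^{s-2}$. In the latter case they are homeomorphic to $W_1\times[0,1]$ and $W_2\times[0,1]$.*

*(ii) Conversely, let $W_1,W_2\subset S^{s-2}$ be arbitrary nonempty domains. For all sufficiently large $k$ and $n$ there is an open subset of $\mathcal P(k,n,s)$, containing an integer matrix, on which $\mathcal M(D)$ has type $W_1$ and $\mathcal M(D^T)$ has type $W_2$.*

*Proof.* Part (i) follows from Theorem 3.5 and (3.2).

For (ii), note that rational polytopes are dense among bodies. So the open set of Lemma 6.1 contains a pair $(A,B)$ with

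$$B^\diamond=\operatorname{conv}\{b_1,\dots,b_k\},\qquad A^\diamond=\operatorname{conv}\{c_1,\dots,c_n\},$$

where all $b_i$ and $c_j$ are rational. Repeating points gives all larger $k$ and $n$. Since $b_i\in\operatorname{int}A$, the rational matrix $D$ in (2.3) is positive. By Lemma 2.3 it has rank $s$, and its two SFS have the required types.

A rank-$s$ matrix $D'$ close to $D$ has a rank factorization whose factors have rows close to $(1,b_i^T)$ and $(1,d\,c_j^T)$. After positive row and column scalings, $D'$ therefore has the form (2.3) with points close to the $b_i$ and $c_j$. The corresponding bodies still lie in the open set of Lemma 6.1, so the types are unchanged. Multiplication by a common denominator makes $D$ integral and preserves these properties. □

For homotopy types no genericity assumption is needed.

**COROLLARY 6.3.** *Let $s\ge4$. Let $D$ range over the nonnegative rank-$s$ matrices of all sizes which have an NMF (1.1) and for which $D^TD$ and $DD^T$ are irreducible. The pairs of homotopy types of $\mathcal M(D)$ and $\mathcal M(D^T)$ are exactly the pairs of homotopy types of two nonempty compact semialgebraic subsets of $S^{s-2}$.*

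*Proof.* By Theorem 3.1(iii) and Lemma 2.2, each SFS is homotopy equivalent to such a subset.

Conversely, let $P\subset\mathbb S$ be nonempty, compact and semialgebraic, and let $f=\operatorname{dist}(\cdot,P)$. A continuous semialgebraic function on a compact semialgebraic set is linear on the simplices of a suitable triangulation [4]. Hence $\{f\le t\}$ deformation retracts onto $P$ whenever $t>0$ is below all positive values of $f$ at vertices.

Choose such a $t$ which is not a critical value of $f$. By Lemmas 3.4 and 3.3, applied to $f/t$, the set $\{f\le t\}$ is homeomorphic to a nonempty domain. Do this for both given subsets and apply Theorem 6.2(ii). □

In rank four the list of types is explicit.

**COROLLARY 6.4.** *A nonempty SFS of a generic positive matrix of rank four is homeomorphic to the shell $S^2\times[0,1]$ or to a finite disjoint union of orientable handlebodies, where balls count as handlebodies of genus zero. Any two nonempty spaces of this kind occur as the two SFS on an open set of positive rank-four matrices of sufficiently large size.*

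*Proof.* If a domain is not all of $S^2$, each of its components is a sphere with $g+1$ open discs removed, for some $g\ge0$. The product of such a component with $[0,1]$ is a handlebody of genus $g$. Every finite list of genera is obtained from disjoint domains in $S^2$. Now apply Theorem 6.2. □

**REMARK 6.5.** Taking unions of disjoint caps for $W_1$ and $W_2$ shows that, in each rank $s\ge4$, the two SFS can consist of $m_1$ and $m_2$ balls for arbitrary $m_1,m_2\ge1$. In rank five, knot exteriors show that every knot group is the fundamental group of an SFS. The description of the case $s=3$ in [13, Sec. 6] shows that the assumption $s\ge4$ cannot be dropped.

## 7. Conclusion.

The intersection property reduces the homotopy type of an SFS to that of a set of directions in $S^{s-2}$. From rank four on, every nonempty compact semialgebraic subset of this sphere occurs up to homotopy, and the generic types are exactly the layers over domains. The topology of a nonempty SFS for one factor places no restriction on the other, beyond its being nonempty. A general numerical method for four or more components therefore cannot rely on a fixed pattern of pieces and holes, and it cannot transfer such a pattern from one factor to the other.

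Two questions remain open here. One is the classification of non-generic SFS up to homeomorphism. The other is the smallest matrix size needed for a given pair of types.
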